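# On the Fundamental Limits of Coded Data Shuffling with a Known Seed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study data shuffling over many iterations of a distributed learning algorithm. A master node holding $N$ files serves $K$ worker nodes over a shared link, and each worker caches a fraction $\mu$ of the data-set. The known limit of $\frac NK\frac{1-\mu}{\mu}$ files per iteration assumes that caches are uncoded and that future shuffles are hidden. In practice the shuffles are generated from a seed and can be known in advance. We remove both assumptions. For uniformly random reshuffling of a sufficiently large data-set, we prove that the minimum long-run load over all codes is

$$
(1+o(1))\,\frac NK\,\max_{\nu>0}\ \frac1\nu\Big(1-\frac{\mu}{1-e^{-\nu}}\Big)
$$

as $K\mu$ and $K(1-\mu)$ grow. This is asymptotically at least four times below the known limit at every $\mu$, and the factor is unbounded as $\mu\to1$. The scheme is explicit and uses only XORs, while the converse allows nonlinear storage and delivery. We also show that the gain requires both the seed and coded caches. For worst-case sequences of shuffles, we determine the load to within one batch for all parameters.

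## I. Introduction

Distributed training makes many passes over a data-set. Before each pass, the data are randomly permuted and divided among the workers. This reshuffling helps the learning algorithm, but it moves almost the entire data-set across the network. Coded data shuffling [2] uses spare storage at the workers to reduce this traffic.

Suppose each worker stores $S$ files, that is, $\widehat S=S/(N/K)$ batches. Elmahdy and Mohajer [1] proved that, for uncoded caches and integer $\widehat S$, the optimal worst-case load is

$$
\frac NK\cdot\frac{K-\widehat S}{\widehat S}=\frac NK\cdot\frac{1-\mu}{\mu},\qquad \mu=\frac SN. \tag{1}
$$

Their analysis treats one transition at a time. They close by asking for shuffling mechanisms that are designed over several consecutive iterations.

We take up this question in the setting where the shuffles are known ahead of time. A content server cannot foresee its users' requests, but a training system generates its own shuffles. Once the master announces its seed, every node knows all future assignments, and the learning algorithm is unchanged. The minimum load in this setting is therefore the real communication cost of reshuffling over a shared link.

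### A. Related Works

*1) Coded data shuffling.* Lee et al. [2] introduced the problem. Attia and Tandon formulated it information-theoretically, treated $K\le3$ [3] and $\widehat S=1$ [4], and proved the lower bound (1) for uncoded caches [5]. The matching scheme is due to [1], which also finds the load as a function of the file transition graph when $N=K$. Wan et al. [6] studied shuffling without a master. In all these works, caches are filled without knowledge of later shuffles.

*2) Coded caching.* These schemes build on the coded multicasting of Maddah-Ali and Niesen [8]. Coded caching is solved for uncoded placement [9], [10]. Coded placement can do better [12], and the unrestricted trade-off is characterized within a factor of about two in [11]. Online coded caching [13] updates caches from the broadcasts, without knowledge of future requests. The offline model of [14] knows the request times, but has a fixed uncoded placement.

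*3) Caching with a known future.* Optimal replacement for one cache is due to Belady [15]. Dryden et al. [7] observed that the seed makes the accesses of a training job predictable, and built an uncoded prefetching system on this observation. Our scheme borrows Belady's idea of keeping what is needed soon, the recency lists of [16], periodic broadcasting as used for video [17], and the XOR multicasts of [8]. Our main converse uses the chain-rule argument behind Shearer's inequality [18]. We are not aware of an earlier information-theoretic treatment of shuffling with a known schedule.

### B. Main Contributions

- We construct a scheme in which each broadcast symbol serves both workers that handled its files in the past and workers that will handle them in the future (Theorem 1).
- We prove a converse for arbitrary codes (Theorem 2) and show that the two bounds meet asymptotically (Theorem 3). This is the main result.
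- We characterize the worst-case load within an additive $N/K$ (Theorem 4).
- We show that schemes that ignore the seed, or that use uncoded caches, lose a constant factor (Theorem 5).

### C. Paper Outline

Section II gives the model, the results and an example. Sections III and IV describe the placement and the delivery. Section V proves the converse and the optimal trade-off. Section VI treats worst-case schedules and restricted schemes. Section VII gives numerical values, and Section VIII concludes. The lemmas are proved in the appendices.

## II. Problem Formulation and Main Results

### A. Formulation of the Multi-Iteration Shuffling Problem

Let $[K]=\{1,\dots,K\}$, where $K\ge2$ divides $N$. The files $F^1,\dots,F^N$ are independent and uniform on $B$ bits, where $B$ may be arbitrarily large. Sizes and entropies are measured in units of one file. A *schedule* assigns, at each iteration $t=0,\dots,T$, disjoint batches of $N/K$ files to the $K$ workers.

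Worker $k$ has a cache $Z_k(t)$ of size at most $S$, where $1\le\widehat S\le K$. The initial caches are arbitrary functions of the files. At iteration $t\ge1$, the master broadcasts a function $X_t$ of the files, of size $R_t$. We require that

- $Z_k(t)$ is a function of $Z_k(t-1)$ and $X_t$, for $t\ge1$;
- $Z_k(t)$ determines the batch of worker $k$ at iteration $t$, for $t\ge0$.

All these functions may depend on the entire schedule. The *load* is $\frac1T\sum_{t=1}^TR_t$.

A scheme is *causal* if its functions at iteration $t$ depend only on the assignments up to $t$. It has *uncoded caches* if each cache is a set of bits of the files, at positions that do not depend on the file contents. The model of [1] imposes both restrictions. We impose neither unless stated.

### B. Itineraries and Random Reshuffling

The *itinerary* of a file is the sequence of workers that process it. Itineraries extend the edges of the file transition graph of [1] to many iterations.

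Under *random reshuffling*, the assignments at different iterations are independent and uniform. The itinerary of each file is then uniform on $[K]^{T+1}$. Let $R_{\rm rand}$ be the infimum of the expected load under random reshuffling, and let $R_{\rm worst}$ be the infimum of the maximum load over schedules.

For fixed $K$ and $\widehat S$, we write $\rho^\star$ for either the lower or the upper limit of $R_{\rm rand}/N$ as $N,T\to\infty$. All our bounds hold for both.

### C. Main Results

For integers $1\le h\le K-1$ and $L\ge0$, define

$$
x_b=\frac{K-h}{K-b}\quad(b\in[h]),\qquad e_1=\sum_{b=1}^hx_b,\qquad e_2=\sum_{1\le a<b\le h}x_ax_b,
$$

and

$$
\widehat S_{h,L}=h+1-e_1+\frac{e_2+e_1-1+\binom{L+1}2}{h+L+1},\qquad
\rho_{h,L}=\frac{K-h}{K(h+L+1)}. \tag{2}
$$

**Theorem 1.** *As a function of $\widehat S$, the load $\rho^\star$ is at most the lower convex envelope of the points $(\widehat S_{h,L},\rho_{h,L})$ and $(K,0)$.*

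The scheme is presented in Sections III and IV.

**Theorem 2.** *Let $D_m$ be the number of distinct values among $m+1$ independent uniform draws from $[K]$. For every integer $m\ge1$ and every real $g>0$,*

$$
\rho^\star\ \ge\ \frac{\mathbb E\min(D_m,g)-\widehat S}{g\,m}. \tag{3}
$$

The proof is in Section V-A. To compare the two bounds, define for $0<\mu<1$

$$
\varphi(\mu)=\max_{\nu>0}\ \frac1\nu\Big(1-\frac{\mu}{1-e^{-\nu}}\Big). \tag{4}
$$

**Theorem 3.** *Let $3<\widehat S<K$, $\mu=\widehat S/K$ and $\Delta=\min(\widehat S,K-\widehat S)$. Then*

$$
\big(1-\Delta^{-1/2}\big)\,\varphi(\mu)\ \le\ K\rho^\star\ \le\ \varphi(\mu-3/K). \tag{5}
$$

*Consequently, uniformly in $K$ and $\widehat S$ as $\Delta\to\infty$,*

$$
\rho^\star=\big(1+O(\Delta^{-1/2})\big)\,\frac{\varphi(\mu)}K .
$$

*The ratio of $(1-\mu)/\mu$ to $\varphi(\mu)$ is at least $4$ for all $\mu$. It tends to $4$ as $\mu\to0$ and to infinity as $\mu\to1$.*

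The proof is in Section V-B. The bounds are also close when the cache holds only a few batches.

**Corollary 1.** *For a fixed integer $\widehat S\ge2$ and $K\to\infty$,*

$$
\frac{1-o(1)}{4\widehat S-2}\ \le\ \rho^\star\ \le\ \frac1{4\widehat S-4}.
$$

*Proof.* For the lower bound, take $m=2\widehat S-1$ and $g=2\widehat S$ in (3). For the upper bound, take $h=2\widehat S-2$ and $L=h-1$. Every $x_b$ tends to $1$, so $\widehat S_{h,L}\to\widehat S-\frac1{2h}<\widehat S$, while $\rho_{h,L}\le\frac1{2h}$. ∎

Next, let $\psi$ be the piecewise linear function through the points $\big(\frac{p+1}2,\frac1p\big)$, $p=1,2,\dots$. Thus $\psi(\widehat S)=1/(2\widehat S-1)$ whenever $2\widehat S$ is an integer.

**Theorem 4.** *For all $N$, $K$ and $S$,*

$$
N\psi(\widehat S)-\frac NK\ \le\ \liminf_{T\to\infty}R_{\rm worst}\ \le\ \limsup_{T\to\infty}R_{\rm worst}\ \le\ N\psi(\widehat S).
$$

The proof is in Section VI-A. For $1\ll\widehat S\ll K$, the seed halves (1) in the worst case, and random schedules are cheaper by a further factor of two.

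**Theorem 5.** *Under random reshuffling, the following hold.*

*(a) A causal scheme with uncoded caches has expected load at least $\frac NK\cdot\frac{K-\widehat S}{\widehat S+1}$.*

*(b) A causal scheme with arbitrary caches has expected load at least $(1-o(1))\frac{N}{2\widehat S+2}$.*

*(c) A scheme with uncoded caches, causal or not, has expected load at least $(1-o(1))\frac{8N}{25\widehat S}$.*

*In (b) and (c), $\widehat S$ is a fixed integer and $K,T\to\infty$.*

The proof is in Section VI-B. By (a), the factor of four does not come merely from replacing the worst case by the average. By (b), (c) and Corollary 1, both the seed and coded caches are necessary for optimality when $\widehat S\ge5$ is a fixed integer and $K$ is large.

**Remark 1.** Theorem 1 splits each file into only $h+L+1$ subfiles, but it needs very many files. Lemma 4 quantifies this. For a fixed relative accuracy, the required $N$ is polynomial in $K$ when $\widehat S$ is fixed, with an exponent that grows with $\widehat S$. Theorem 4 and all the converse arguments hold for every $N$.

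### D. Illustrative Example

**Example 1.** Let $h=2$ and $L=1$, and let $K$ be large, so that a file rarely returns to a recent worker. Each file is split into four subfiles $A_1,A_2,P_0,P_1$. Consider three files with the following itineraries.

| File | $t-2$ | $t-1$ | $t$ | $t+1$ |
|---|---|---|---|---|
| $a$ | 1 | 2 | 3 | 4 |
| $b$ | 1 | 3 | 2 | 4 |
| $c$ | 3 | 2 | 1 | 4 |

At iteration $t$, the master sends $X=P_0^a\oplus A_1^b\oplus A_2^c$.

- Worker 2 has just processed $a$ and $c$, so it decodes $A_1^b$.
- Worker 1 processed $a$ and $b$ at $t-2$ and kept only $P_0^a\oplus A_1^b$. It decodes $A_2^c$.
- Worker 3 kept $A_2^c$ from $t-2$ and has just processed $b$. It decodes $P_0^a$.
- Worker 4 stores $X$. At $t+1$ it obtains $A_1^b$ and $A_2^c$ from the new broadcasts, in the manner of workers 1 and 2. It then decodes $P_0^a$.

Thus one symbol serves four workers, at the cost of three stored symbols held for one iteration each. Every file plays the role of $a$ once per iteration, alternating between $P_0$ and $P_1$. This gives load $N/4$ at $\widehat S=7/4$. By Theorem 5(a), the conventional model needs $\widehat S\ge3-o(1)$ for the same load. ♦

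## III. Cache Placement

Fix $h$, $L$ and the horizon $T$, and put $q=h+L+1$. We first work with an ideal data-set in which all itineraries occur equally often. Section IV-B removes this assumption.

### A. File Partitioning and Labeling

A *route* $\omega$ consists of an ordered list $\lambda_0$ of $h$ distinct workers and a sequence $\omega_1,\dots,\omega_T\in[K]$. Let $\omega_0$ be the first entry of $\lambda_0$. We say that $\omega$ *visits* $\omega_t$ at iteration $t$. The list is updated as follows.

- If $\omega_t$ is in $\lambda_{t-1}$, then $t$ is a *hit*, and $\lambda_t$ is obtained by moving $\omega_t$ to the front.
- Otherwise $t$ is a *miss*, and $\lambda_t$ is obtained by inserting $\omega_t$ at the front and dropping the last entry.

Let $n_t$ be the number of misses up to iteration $t$, with $n_0=0$. Relabeling the workers maps routes to routes and preserves the times of hits and misses.

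The *ideal data-set* has one file $F^\omega$ for each route, with itinerary $(\omega_0,\dots,\omega_T)$. It has $M=K^TK!/(K-h)!$ files. Each file is split into $q$ equal subfiles,

$$
F^\omega=(A_1^\omega,\dots,A_h^\omega,\ P_0^\omega,\dots,P_L^\omega),
$$

where the index of $P$ is read modulo $L+1$.

Each miss $(\omega,t)$ defines a group of $h+1$ files. Put $u_0=\omega_t$ and $(u_1,\dots,u_h)=\lambda_{t-1}$. Let $\omega^0=\omega$. For $i\in[h]$, let $\omega^i$ be obtained from $\omega$ by exchanging the labels $u_0$ and $u_i$ everywhere. The *terms* $Y_i$ and *keys* $C_i$ of the miss are

$$
Y_0=P^\omega_{n_t},\qquad Y_i=A_i^{\omega^i}\ \ (i\in[h]),\qquad C_i=\bigoplus_{0\le j\le h,\ j\ne i}Y_j\ \ (0\le i\le h).
$$

The following facts are immediate.

- **(F1)** Route $\omega^i$ visits $u_i$ at iteration $t$. The $i$-th route in the group of the miss $(\omega^i,t)$ is $\omega$.
- **(F2)** If $i\ge1$ and $j\ne i$, then $\omega^j$ and $\omega$ visit $u_i$ at the same iterations.
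- **(F3)** Route $\omega^i$ visits $u_0$ exactly when $\omega$ visits $u_i$.

### B. Cache Contents

At iteration $s$, worker $k$ stores five kinds of items.

1. **Batch.** Every $F^\omega$ with $\omega_s=k$.
2. **Retained files.** Every $F^\omega$ with $\omega_s\ne k$ whose first visit to $k$ after $s$ exists and is a hit.
3. **Keys.** The key $C_i$, $i\ge1$, of every miss $(\omega,t)$ with $t>s$ and $u_i=k$, provided that $\omega$ does not visit $k$ during $s,\dots,t-1$ and $k$ does not retain $F^\omega$ at $s$.
4. **Partial keys.** The sum $Y_{j+1}\oplus\dots\oplus Y_h$ for every miss $(\omega,t)$ with $t>s$ and $u_0=k$, provided that the number $j$ of distinct workers among $\omega_s,\dots,\omega_{t-1}$ is less than $h$.
5. **Advance symbols.** One symbol for every route $\omega$ and pair of integers $(n',n)$ such that $n'\le n_s<n\le n'+L$ and the $n$-th miss of $\omega$ occurs at an iteration $\sigma\le T$ with $\omega_\sigma=k$. If $n'\le0$, the symbol is $P^\omega_{n'}$. Otherwise it is
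$$
\bigoplus_{i:\ \omega^i_\sigma=k}Y_i, \tag{6}
$$
where the routes $\omega^i$ and terms $Y_i$ are those of the $n'$-th miss of $\omega$. This sum always includes $i=0$.

**Lemma 1.** *At every iteration, the items of kinds 2–5 at each worker have total size at most $(\widehat S_{h,L}-1)M/K$.*

The proof is in Appendix A.

## IV. Coded Shuffling Scheme: Proof of Theorem 1

### A. Delivery for the Ideal Data-Set

**Encoding.** At iteration $t$, for every route $\omega$ with a miss at $t$, the master broadcasts

$$
X_{\omega,t}=Y_0\oplus Y_1\oplus\dots\oplus Y_h. \tag{7}
$$

Exactly a fraction $1-h/K$ of the routes have a miss at $t$. Hence $R_t=M(1-h/K)/q=M\rho_{h,L}$.

**Decoding.** At a miss, all the $A$-subfiles and one $P$-subfile come from the current broadcast. The other $L$ subfiles come from advance symbols.

**Lemma 2.** *Suppose the caches at iteration $t-1$ are as in Section III-B. Then, for every miss $(\omega,t)$ and every $0\le i\le h$, worker $u_i$ can compute $C_i$ and $Y_i$. Moreover, every worker can decode its batch for iteration $t$.*

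**Cache updating.** The placement is maintained without further transmissions.

**Lemma 3.** *Under the same hypothesis, every worker can compute its cache for iteration $t$ from its previous cache and the broadcast.*

Both lemmas are proved in Appendix B. By induction from the initial placement, the scheme is valid on the ideal data-set.

### B. Delivery for Random Reshuffling

A large randomly reshuffled data-set is close to a union of ideal data-sets.

**Lemma 4.** *Let $\widehat S\ge\widehat S_{h,L}$. For every integer $T_0\ge1$ and all $N$ and $T$,*

$$
\frac{R_{\rm rand}}N\le\rho_{h,L}+\frac1{T_0+1}+\sqrt{\frac{K^{h+T_0}}N}+\frac{K^{h+T_0}}N .
$$

*The scheme attaining this bound looks only $T_0$ iterations ahead.*

The proof is in Appendix C. Letting $N,T\to\infty$ and then $T_0\to\infty$ gives the points (2). The point $(K,0)$ is trivial, and $\widehat S_{1,0}=1$. Splitting every file into parts and running a separate scheme on each part gives the convex envelope. ∎

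## V. Converse Proof and the Optimal Trade-Off

### A. A Lower Bound for Arbitrary Codes: Proof of Theorem 2

Over a window of iterations, a worker needs more files than it can store, and the broadcasts must supply the difference. Information about a file counts toward this need only at the workers that process the file in the window. The next lemma makes this precise.

**Lemma 5.** *Fix any schedule and any scheme. Let $D^j$ be the number of distinct workers that process $F^j$ during iterations $s,\dots,s+m$. For every $g>0$,*

$$
g\sum_{t=s+1}^{s+m}R_t\ \ge\ \sum_{j=1}^N\min(D^j,g)-KS .
$$

The proof is in Appendix D. Under random reshuffling, each $D^j$ is distributed as $D_m$. Also $KS=N\widehat S$. Take expectations, and sum over the $\lfloor T/m\rfloor$ windows starting at $s=0,m,2m,\dots$. This gives

$$
\frac{R_{\rm rand}}N\ge\frac{\lfloor T/m\rfloor}{T}\cdot\frac{\mathbb E\min(D_m,g)-\widehat S}{g}.
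$$

Letting $T\to\infty$ proves (3). ∎

### B. Matching the Bounds: Proof of Theorem 3

We use the following properties of $\varphi$, proved in Appendix E.

**Lemma 6.** *The maximum in (4) is attained. For a maximizer $\nu$, put $y=1-e^{-\nu}$ and $\ell=(1-y)\nu$.*

*(i) We have $\mu=y^2/(y+\ell)$, $\ y(1-y)\le\ell\le y$, and $\mu(1-\mu)\le2\ell y^2/(y+\ell)^2$.*

*(ii) If $\Delta>15$, then $\varphi(\mu-3/K)\le\big(1+\frac{12}{\Delta-15}\big)\varphi(\mu)$.*

*(iii) The ratio $(1-\mu)/(\mu\varphi(\mu))$ is at least $4$. It tends to $4$ as $\mu\to0$ and to infinity as $\mu\to1$.*

In view of (ii) and (iii), it remains to prove (5).

*Lower bound.* We may assume $\Delta>1$. Take $\nu,y,\ell$ from Lemma 6 and put $m=\lfloor\nu K\rfloor$. Since $\nu\ge y>\mu\ge1/K$, we have $m\ge1$. Put

$$
g=\mathbb ED_m=K\big(1-(1-1/K)^{m+1}\big)\ge Ky .
$$

The variable $D_m$ is a sum of $K$ indicators with pairwise covariance $(1-2/K)^{m+1}-(1-1/K)^{2m+2}\le0$. Hence $\operatorname{Var}D_m\le g(1-g/K)$, and

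$$
\mathbb E\min(D_m,g)=g-\tfrac12\mathbb E|D_m-g|\ge g-\tfrac12\sqrt{g(1-g/K)} .
$$

Theorem 2 now gives

$$
m\rho^\star\ge1-\frac\mu y-\frac12\sqrt{\frac{1-y}{Ky}}=\Big(1-\frac\mu y\Big)(1-\varepsilon),
$$

where the equality defines $\varepsilon$. Since $1-\mu/y=\ell/(y+\ell)$, Lemma 6(i) yields

$$
\varepsilon^2=\frac{(1-y)(y+\ell)^2}{4Ky\ell^2}\le\frac{y(1-y)}{2K\ell\,\mu(1-\mu)}\le\frac1{2K\mu(1-\mu)}\le\frac1\Delta .
$$

As $m\le\nu K$, the lower bound in (5) follows.

*Upper bound.* Now let $\nu>0$ be arbitrary, and put $y=1-e^{-\nu}$. We claim that one of the points $(\widehat S',\rho')$ in Theorem 1 satisfies

$$
\widehat S'+K^2y\nu\,\rho'<Ky+3. \tag{8}
$$

Let $h=\lceil Ky\rceil$. If $h=K$, use $(K,0)$. Otherwise write $e=e_1$ and take $L=\lfloor e\rfloor$. Then $h+L+1\ge h+e$, $\ e\le h$, and $e_2\le e^2/2$. Substituting in (2),

$$
\widehat S_{h,L}\le h+1-e+\frac{e^2+\frac32e}{h+e}\le\frac{h^2}{h+e}+\frac74 .
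$$

Furthermore,

$$
e=(K-h)\sum_{i=K-h}^{K-1}\frac1i\ge(K-h)\ln\frac K{K-h}\ge(K-h)\nu,
$$

so $K^2y\nu\,\rho_{h,L}\le he/(h+e)$. The left side of (8) is therefore at most $h+7/4<Ky+3$, which proves the claim.

Only finitely many points were used in (8). Let $\mathcal C$ be the set of pairs that dominate, coordinatewise, a convex combination of them. It is closed and convex, and its pairs are achievable by Theorem 1.

Put $r=\varphi(\mu-3/K)/K$, and suppose $(\widehat S,r)\notin\mathcal C$. Then some linear functional with nonnegative coefficients is strictly smaller at $(\widehat S,r)$ than at each of the finitely many points. By a small perturbation, both coefficients can be taken positive. Since $K^2y\nu$ ranges over $(0,\infty)$, we may scale them to $(1,K^2y\nu)$ for some $\nu$. But (4) gives

$$
\widehat S+K^2y\nu\,r\ge\widehat S+Ky\Big(1-\frac{\widehat S-3}{Ky}\Big)=Ky+3,
$$

which contradicts (8). Hence $\rho^\star\le r$. ∎

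## VI. Worst-Case Schedules and Restricted Schemes

### A. The Worst-Case Load: Proof of Theorem 4

*Achievability.* Split every file into $p$ pieces, indexed modulo $p$. At iteration $t$, broadcast piece $t$ of every file, for a load of $N/p$. For each $0\le i<p$, a worker stores pieces $t+i-p+1,\dots,t$ of the files it will process at $t+i$. Each such piece is in its previous cache or in the current broadcast, and the current batch is complete. The cache holds at most $\sum_{i=0}^{p-1}(p-i)/p=(p+1)/2$ batches. Memory-sharing gives $N\psi(\widehat S)$ for every schedule.

*Converse.* Divide the files into $K$ batches $G_j$, indexed modulo $K$, and let worker $k$ process $G_{k+t}$ at iteration $t$. Fix $2\le p\le K$ and $0\le s\le T-p+1$. Write $X^m=(X_{s+1},\dots,X_{s+m})$ and

$$
V_m=(G_{k+s},\dots,G_{k+s+m-1},X^m).
$$

The pair $(Z_k(s),V_m)$ determines $G_{k+s+m}$. Hence

$$
H(Z_k(s)\mid V_m)=H(G_{k+s+m}\mid V_m)+H(Z_k(s)\mid V_m,G_{k+s+m}).
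$$

For $m<p-1$, the last term is at least $H(Z_k(s)\mid V_{m+1})$. Iterating from $m=0$ gives

$$
S\ge\sum_{m=0}^{p-1}H(G_{k+s+m}\mid V_m). \tag{9}
$$

Sum the $m$-th term over $k$, discard $m$ of the summands, and add conditioning:

$$
\begin{aligned}
\sum_{j=1}^KH(G_j\mid G_{j-m},\dots,G_{j-1},X^m)
&\ge H(G_{m+1},\dots,G_K\mid G_1,\dots,G_m,X^m)\\
&\ge N-\frac{mN}K-\sum_{i=1}^mR_{s+i}.
\end{aligned}
$$

Insert this in the sum of (9) over $k$, and average over $s$. A scheme with load $R$ must satisfy

$$
N\widehat S\ge pN-\binom p2\Big(\frac NK+\frac{T}{T-p+2}R\Big).
$$

As $T\to\infty$, this gives $R\ge N\frac{2(p-\widehat S)}{p(p-1)}-\frac NK$. The fraction multiplying $N$ equals $\psi(\widehat S)$ on $[\frac p2,\frac{p+1}2]$. These intervals cover $1\le\widehat S\le\frac{K+1}2$. For larger $\widehat S$ we have $\psi(\widehat S)\le1/K$, and the bound is trivial. ∎

### B. Sub-Optimality of Causal and Uncoded Schemes: Proof of Theorem 5

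Parts (a) and (c) use the acyclic index coding bound [19], averaged over orderings of the workers as in [9], [10]. Appendix D includes its proof.

**Lemma 7.** *Consider uncoded caches and iterations $s<s'$. For each bit of the data-set, let $\mathcal H$ be the set of workers storing it at $s$, and $\mathcal U$ the set storing it at some iteration in $[s,s']$. Then $\frac1N\sum_{t=s+1}^{s'}R_t$ is at least the average over bits of $1-|\mathcal H|/|\mathcal U|$.*

*(a)* Take $s'=s+1$ and condition on the schedule up to $s$. A bit stored at $a$ workers is next assigned to a worker that lacks it with probability $1-a/K$. Its expected contribution is thus at least $\frac{K-a}{K(a+1)}$. This function is convex and decreasing in $a$, and the average of $a$ is at most $\widehat S$. Jensen's inequality proves (a).

*(b)* We follow the argument of [11]. Condition on the schedule up to $t-1$, which fixes the caches $Z_1,\dots,Z_K$ as functions of the files. Let $G_1,\dots,G_K$ be the next batches, and put $V_k=(Z_1,\dots,Z_k,G_1,\dots,G_{k-1})$. Decodability gives

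$$
H(X_t\mid V_k)=H(G_k\mid V_k)+H(X_t\mid V_k,G_k).
$$

Iterating as in (9) yields $R_t\ge\sum_kH(G_k\mid V_k)$. Averaged over the next assignment, $H(G_j\mid V_k)$ is the same for all $j\ge k$, and these terms sum to at least $N-H(V_k)\ge N-kS-kN/K$. Therefore

$$
\frac{\mathbb ER_t}N\ge\frac1K\sum_{k=1}^K\Big(1-\frac{k(\widehat S+1)}K\Big)_+\longrightarrow\frac1{2\widehat S+2}.
$$

*(c)* Fix $J$, and consider a stretch of iterations with checkpoints $s_i=s_0+i\widehat S$, $0\le i\le J$. For one bit, define the following numbers.

- $\alpha_i\widehat S$ is the number of workers storing the bit at $s_i$.
- $\beta_i\widehat S$ is the number of those workers that process it during $[s_i,s_J]$, and $v_i=\min(\beta_i,1)$.
- $\theta_i\widehat S$ is the number of workers storing it at some iteration in $[s_i,s_{i+1}]$.

Suppose its file visits distinct workers throughout $[s_0,s_J]$. The workers counted by $\theta_i$ include the $\widehat S$ workers visited in $[s_i,s_{i+1})$ and the $\beta_{i+1}\widehat S$ later ones. At most $\beta_i\widehat S$ of these store the bit at $s_i$. Thus

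$$
\theta_i\ge1+v_{i+1},\qquad\theta_i-\alpha_i\ge1+v_{i+1}-\beta_i .
$$

With $c=8/25$, we claim that

$$
1-\frac{\alpha_i}{\theta_i}\ \ge\ c\,(2+v_{i+1}-v_i-\alpha_i). \tag{10}
$$

If $\beta_i\ge1$, then $v_i=1$, and the left side is at least $\frac12(1+v_{i+1}-\alpha_i)_+$. This gives (10).

If $\beta_i<1$, put $x=1+v_{i+1}-v_i\in(0,2]$ and $z=\alpha_i+x$. Then $\theta_i\ge z\ge1$, so the left side is at least $x/z$. It suffices to show $x/z+cz\ge c(1+2x)$. For fixed $z$, this inequality is affine in $x$. It holds at $x=0$ because $z\ge1$. It holds at $x=2$ because $2/z+cz\ge2\sqrt{2c}=5c$. This proves (10).

Summing (10) over $i<J$ gives

$$
\sum_{i<J}\Big(1-\frac{\alpha_i}{\theta_i}\Big)\ge c(2J-1)-c\sum_{i<J}\alpha_i .
$$

For a bit whose file repeats a worker, the same inequality holds trivially without the term $c(2J-1)$. The average of each $\alpha_i$ over all bits is at most $1$, and the probability of no repetition tends to $1$ as $K\to\infty$. By Lemma 7, the expected total load of the stretch is at least $cN(J-1-o(1))$. Divide the horizon into stretches of $J\widehat S$ transitions, let $K,T\to\infty$, and then let $J\to\infty$. ∎

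## VII. Numerical Results

The table compares the asymptotic loads, in batches per iteration.

| $\mu$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| Causal, uncoded: $(1-\mu)/\mu$ | 9 | 3 | 1 | 0.333 | 0.111 |
| Known seed: $\varphi(\mu)$ | 2.25 | 0.745 | 0.241 | 0.073 | 0.021 |
| Ratio | 4.0 | 4.0 | 4.2 | 4.6 | 5.3 |

For a finite system, take $K=100$ and $h=L=2$, so that $\widehat S\approx2.006$. Theorem 1, and Theorem 2 with $(m,g)=(3,4)$, give $0.161\le\rho^\star\le0.196$. By Theorem 5(a), every causal scheme with uncoded caches needs more than $0.325N$ at this storage.

## VIII. Conclusion

We determined the asymptotically optimal load of random reshuffling with a known seed, with no restriction on storage or delivery. For $1\ll\widehat S\ll K$, the conventional load of about $N/\widehat S$ falls to $N/(2\widehat S)$ for worst-case schedules and to $N/(4\widehat S)$ for random schedules on large data-sets. Neither constant can be improved.

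Three questions remain open. The first is the exact value of $\rho^\star$ when $K$ or $\widehat S$ is fixed. The second is the worst-case load when $\widehat S$ is proportional to $K$, where the additive gap in Theorem 4 is significant. The third is the smallest data-set on which the full gain can be attained.

## Appendix A: Proof of Lemma 1

Charge each item to the route $\omega$ named in its definition. The number of items of each kind is invariant under relabeling, so all workers store the same amount. It therefore suffices to show that the expected size charged to a uniform random route, over all workers, is at most $\widehat S_{h,L}-1$. We count in subfiles. For the analysis, continue the route beyond $T$ with independent uniform visits.

*Kinds 2 and 3.* A worker enters the list only when it is visited. Hence a worker $k$ holding such an item for $\omega$ is at some position $a\in\{2,\dots,h\}$ of $\lambda_s$.

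At position $b$, the next step visits $k$ with probability $1/K$. It pushes $k$ back by one position with probability $(K-b)/K$, where a push from position $h$ drops $k$ from the list. Otherwise $k$ stays in place. So $k$ is dropped before its next visit with probability

$$
\prod_{b=a}^h\frac{K-b}{K-b+1}=x_{a-1}.
$$

Every key held by $k$ for $\omega$ corresponds to a distinct push before its next visit, and that push is a miss. Given that $k$ is dropped, the push from position $b$ is a miss with probability $(K-h)/(K-b)=x_b$. In this case $k$ does not retain the file, and it holds at most $\sum_{b=a}^hx_b$ keys in expectation. If $k$ is not dropped, it holds either the file or at most $h$ keys, hence at most $q$ subfiles.

The expected total for these two kinds is thus at most

$$
\sum_{a=2}^h\Big[q(1-x_{a-1})+x_{a-1}\sum_{b=a}^hx_b\Big]=q(h-e_1)+e_2,
$$

where we used $x_h=1$.

*Kind 4.* Suppose that exactly $j<h$ distinct workers are visited during $s,\dots,t-1$. They are all in $\lambda_{t-1}$. So $t$ can be a miss only if it is the first iteration at which a $(j+1)$-th distinct worker appears. That worker is uniform among $K-j$ workers, of which $K-h$ are outside the list. The expected number of partial keys is therefore at most $\sum_{j<h}x_j=e_1-1$.

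*Kind 5.* There are $\binom{L+1}2$ pairs with $n'\le n_s<n\le n'+L$.

Adding the three counts and dividing by $q$ gives $\widehat S_{h,L}-1$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Fix a miss $(\omega,t)$ and $i\ge1$. Suppose $u_i$ processes or retains $F^\omega$ at $t-1$. By (F2), and because relabeling preserves hits, it does the same for every $F^{\omega^j}$ with $j\ne i$. It can then compute $C_i$. Otherwise, it stores $C_i$ as an item of kind 3.

Worker $u_0$ stores $Y_2\oplus\dots\oplus Y_h$ at $t-1$ as an item of kind 4; this sum is empty if $h=1$. Since $\omega_{t-1}=u_1$, fact (F3) shows that $u_0$ processes $F^{\omega^1}$ at $t-1$. So it can compute $C_0$. In all cases, $u_i$ obtains $Y_i=X_{\omega,t}\oplus C_i$.

Now consider worker $k$ and a route with $\omega_t=k$. If $t$ is a hit, then $k$ processes or retains $F^\omega$ at $t-1$. The routes with a miss at $t$ are decoded in two stages.

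In the first stage, $k$ obtains $P^\omega_{n_t}$ from $X_{\omega,t}$. By (F1), it also obtains $A_i^\omega$ from $X_{\omega^i,t}$, for each $i\in[h]$. It now knows all the $A$-subfiles of every route that visits it with a miss at $t$.

In the second stage, put $n=n_t$. For each $n'=n-L,\dots,n-1$, the cache at $t-1$ contains the advance symbol of $\omega$ and $(n',n)$. This symbol is $P^\omega_{n'}$, XORed with some $A$-subfiles of relabelings of $\omega$ that visit $k$ at $t$. Those routes also have a miss at $t$, so their $A$-subfiles were decoded in the first stage. Thus $k$ recovers $P^\omega_{n-L},\dots,P^\omega_n$, which are all $L+1$ of the $P$-subfiles. ∎

*Proof of Lemma 3.* The batch is available by Lemma 2. We check the other items that worker $k$ must store at iteration $t$.

*Kind 2.* A file retained at $t$ was processed or retained at $t-1$.

*Kind 3.* Consider a key of a miss $(\omega,t')$ with $t'>t$. If $\omega_{t-1}=k$, then by (F2) all its terms are in the batch of $k$ at $t-1$. Otherwise $k$ is visited at neither $t-1$ nor $t$, so it does not retain $F^\omega$ at $t-1$ either. The key was then already stored.

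*Kind 4.* Consider a partial key of a miss $(\omega,t')$, with $j<h$ distinct workers among $\omega_t,\dots,\omega_{t'-1}$. These workers are $u_1,\dots,u_j$. If $\omega_{t-1}$ is one of them, the item was already stored. Otherwise $\omega_{t-1}=u_{j+1}$, and by (F3) worker $k=u_0$ processes $F^{\omega^{j+1}}$ at $t-1$. It adds $Y_{j+1}$ to the sum $Y_{j+2}\oplus\dots\oplus Y_h$, which is either stored or empty.

*Kind 5.* An advance symbol is new only if $t$ is the $n'$-th miss of $\omega$. Since $\omega_\sigma=k$, the sum (6) contains $Y_i$ exactly when the relabeling from $\omega$ to $\omega^i$ fixes $k$. The symbol therefore equals

- $X_{\omega,t}$, if $k\notin\{u_0,\dots,u_h\}$;
- $C_i$, if $k=u_i$ with $i\ge1$;
- $Y_0$, if $k=u_0$.

The first is broadcast, and the other two are available by Lemma 2. ∎

## Appendix C: Proof of Lemma 4

Divide the iterations into segments of $T_0+1$ consecutive iterations. If the last segment is short, complete it with auxiliary random assignments. At the start of each segment after the first, broadcast the whole data-set, so that the workers can form any desired caches. This adds at most $N/(T_0+1)$ to the load.

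Within a segment, run $\lfloor N/M\rfloor$ copies of the ideal scheme with horizon $T_0$. There are $Q=K^{T_0+1}$ itineraries, and $Q\le M\le K^{h+T_0}$. Each itinerary has $\lfloor N/M\rfloor M/Q\ge(N-M)/Q$ slots. Fill them with real files having that itinerary, and put known all-zero files in any empty slots. Files left over are broadcast uncoded at every iteration of the segment.

Each worker stores its $N/K$ real files, together with the items of kinds 2–5. The zero files in its ideal batches need no storage. By Lemma 1, the cache size is at most $\widehat S_{h,L}N/K$ for every schedule.

The number of files with a given itinerary has mean $N/Q$. Two given files both have that itinerary with probability

$$
\Big(\frac1K\cdot\frac{N/K-1}{N-1}\Big)^{T_0+1}\le\frac1{Q^2},
$$

so the variance is at most $N/Q$. The expected number of leftover files is therefore at most

$$
Q\Big(\sqrt{N/Q}+M/Q\Big)\le\sqrt{NM}+M .
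$$

The coded transmissions have load at most $N\rho_{h,L}$. Adding the three contributions proves the lemma. ∎

## Appendix D: Proofs of Lemmas 5 and 7

*Proof of Lemma 5.* Let $X=(X_{s+1},\dots,X_{s+m})$ and $a_j=I(X;F^j\mid F^1,\dots,F^{j-1})$. Then $0\le a_j\le1$ and $\sum_ja_j\le H(X)$.

Let $\mathcal A_k$ index the files that worker $k$ processes in the window. These files are determined by $(Z_k(s),X)$, so $I(X;F^{\mathcal A_k})\ge|\mathcal A_k|-S$. Since the files are independent, conditioning on further files can only increase the mutual information between $X$ and a given file. The chain rule therefore gives $I(X;F^{\mathcal A_k})\le\sum_{j\in\mathcal A_k}a_j$. Summing over $k$,

$$
\sum_jD^j-KS\le\sum_jD^ja_j\le gH(X)+\sum_j(D^j-g)_+ .
$$

Rearrange, and use $H(X)\le\sum_{t=s+1}^{s+m}R_t$. ∎

*Proof of Lemma 7.* Order the workers. Call a bit *exposed* if the first worker of its set $\mathcal U$ is not in its set $\mathcal H$. Give a decoder the broadcasts $X_{s+1},\dots,X_{s'}$ and all unexposed bits.

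The decoder can simulate the workers in order over $[s,s']$. Indeed, an exposed bit in a worker's cache at $s$ is stored at some time by an earlier worker, so it has already been recovered. The decoder thus recovers every exposed bit. The number of exposed bits is therefore at most the total number of broadcast bits. Under a uniformly random order, a bit is exposed with probability $1-|\mathcal H|/|\mathcal U|$. ∎

## Appendix E: Proof of Lemma 6

The objective in (4) tends to $-\infty$ as $\nu\to0$. It is positive for large $\nu$ and tends to $0$ as $\nu\to\infty$. So the maximum is attained at a stationary point.

*(i)* Stationarity reads $1-\mu/y=\mu\ell/y^2$. This gives

$$
\mu=\frac{y^2}{y+\ell},\qquad\varphi(\mu)=\frac{1-y}{y+\ell}. \tag{11}
$$

From $y\le\nu\le y/(1-y)$ we get $y(1-y)\le\ell\le y$. Hence

$$
1-\mu=\frac{y(1-y)+\ell}{y+\ell}\le\frac{2\ell}{y+\ell},
$$

which proves (i). It also follows that $y-\mu=y\ell/(y+\ell)\ge\mu(1-\mu)/2$.

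*(ii)* Let $\mu'=\mu-3/K$, and let $y'$ correspond to a maximizer for $\mu'$. Using that maximizer in (4) for $\mu$ gives

$$
\frac{\varphi(\mu)}{\varphi(\mu')}\ge1-\frac3{K(y'-\mu')}\ge1-\frac6{K\mu'(1-\mu')}\ge1-\frac{12}{\Delta-3}.
$$

This is equivalent to (ii).

*(iii)* By (11), the ratio equals $(1+\nu/y)(1+\ell/y)$. Since $y/2\le\mu<y$, the two limits follow.

For the bound of $4$, we must show that $4\mu(1-\mu/y)\le\nu(1-\mu)$ for every $\nu>0$, where $y=1-e^{-\nu}$. This is clear for $\nu\ge4$. For $\nu<4$, it suffices that the quadratic $4\mu^2/y-(4+\nu)\mu+\nu$ in $\mu$ has nonpositive discriminant. That condition is

$$
e^{-\nu}\ge\Big(\frac{4-\nu}{4+\nu}\Big)^2,
$$

which follows from $\ln\frac{1+x}{1-x}\ge2x$ at $x=\nu/4$. ∎
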